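# Tight Sample Bounds for Efficiently Learning Probabilistic Residual Automata, Assuming Hardness of Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Glaude and Pietquin showed that Probabilistic Residual Finite Automata (PRFA) can be learned efficiently from a well-conditioned basis of frequent prefixes. We determine how far their sample bound can be lowered when it may not depend on the conditioning. Consider a PRFA with $d$ states over $\Sigma$, given with a complete residual basis of $d$ prefixes, each of probability at least $\pi$. The goal is $\ell_1$ error $\epsilon$ on words of length at most $t$. Let $X=td|\Sigma|/(\pi\epsilon^2)$.

If noisy parity in dimension $\ell$ resists circuits of size $2^{O(\sqrt\ell)}$, then every polynomial-time learner with an efficiently evaluable hypothesis needs $X^{1-o(1)}$ words. This holds when $|\Sigma|\ge5$, when $\epsilon$ and $\pi d\log d$ are below an absolute constant, and when $t$ and $d$ are at least a fixed power of $X$. The hard targets have inverse-polynomial singular values. Conversely, and unconditionally, $O(X\log X)$ words suffice for a polynomial-time algorithm that returns a probabilistic automaton of polynomial size. For $\pi$ near $1/d$, efficiency thus costs essentially a factor $t$ in sample size.

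## 1. Introduction

This paper studies how many samples are needed to learn a distribution over words in polynomial time. For Probabilistic Finite Automata (PFA), the statistical problem is benign. Polynomially many samples suffice (Abe & Warmuth, 1990), and their number hardly depends on the length of the words. However, PFA can encode noisy parities, so no efficient learner is expected to exist (Kearns et al., 1994).

One way around this obstacle is to require that each state be singled out by a frequent prefix. This is the setting of (Glaude & Pietquin, 2016), whose algorithm CH-PRFA learns Probabilistic Residual Finite Automata (PRFA) by the method of moments. Up to a logarithm, their guarantee asks that each prefix occur $t^4d^4|\Sigma|/(\epsilon^2\sigma^{10})$ times, where $\sigma$ is a singular value of the target. They discuss which of these factors might be reduced, and they observe that running Baum-Welch on the output improves the results.

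There is a good reason to hope for a large reduction. A prefix reveals the state near the beginning of a word, but a word of length $t$ contains about $t$ further transitions. An estimator with unlimited time benefits from all of them.

We show that, in the worst case, an efficient learner cannot. Under the noisy parity assumption and in the parameter range stated in the abstract, it needs essentially $td|\Sigma|/\epsilon^2$ occurrences per prefix. We also give an algorithm that attains this rate when the basis has $d$ prefixes. When the prefixes have probability near $1/d$, the resulting picture is as follows, up to subpolynomial factors.

| Learner | Occurrences per prefix |
|---|---|
| CH-PRFA (Glaude & Pietquin, 2016) | $t^4d^4\lvert\Sigma\rvert/(\epsilon^2\sigma^{10})$ suffice |
| Algorithm 1 (Theorem 8) | $td\lvert\Sigma\rvert/\epsilon^2$ suffice |
| Any efficient learner (Theorem 7, conditional) | $td\lvert\Sigma\rvert/\epsilon^2$ are needed |
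| Unlimited time (Proposition 2) | $d\lvert\Sigma\rvert/\epsilon^2$ suffice |

Gaps between efficient and unrestricted sample sizes go back to (Decatur et al., 1999). For sequences, the closest result we know is (Rohatgi et al., 2025), where the horizon creates a computational barrier for *misspecified* autoregressive models. Our targets are well specified. They are built from the parity automaton of (Kearns et al., 1994), also used in (Mossel & Roch, 2005). The earlier reductions do not apply to them, because frequent prefixes let the learner enter the automaton at every state and observe parities of very few variables. At our sample size, these observations can carry polynomially many bits about the secret. The main work is to show that they do not help.

Section 2 recalls the setting. Section 3 proves that noisy parities stay pseudorandom in the presence of such observations, and Section 4 derives the lower bound. Section 5 gives the matching algorithm. Section 6 compares the bounds and states their limits.

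## 2. Background

### 2.1. Probabilistic Residual Finite Automata

A PFA starts in a random state. At each step it either stops, or emits a symbol and moves to a new state, with probabilities that depend only on the current state. It realizes a distribution $p$ on $\Sigma^\star$. We write $\varepsilon$ for the empty word, $\bar p(u)=p(u\Sigma^\star)$, and $p_u(v)=p(uv)/\bar p(u)$ when $\bar p(u)>0$. The distribution generated from a state $q$ is $p_q$. We write $\log$ for the logarithm in base 2.

**Definition** (Denis & Esposito, 2008). *A PRFA is a PFA in which every $p_q$ equals $p_u$ for some word $u$.*

A basis is a pair $(\mathcal P,\mathcal S)$ of finite sets of prefixes and suffixes, both containing $\varepsilon$. It is *complete* if the block $\mathcal P\times\mathcal S$ of the Hankel matrix $(p(uv))_{u,v}$ has the rank of the whole matrix. It is *residual* if every $p_w$ agrees on $\mathcal S$ with a non-negative combination of the $p_u$, $u\in\mathcal P$. We call it *$\pi$-frequent* if $\bar p(u)\ge\pi$ for all $u\in\mathcal P$. For a minimal PRFA with $d$ states, $\sigma$ is the $d$-th singular value of $(p_q(v))_{q,\,v\in\mathcal S}$.

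**Theorem 1** (See (Glaude & Pietquin, 2016), Theorem 4). *Given a complete residual basis of a minimal PRFA with $d$ states, CH-PRFA has $\ell_1$ error at most $\epsilon$ on $\Sigma^{\le t}$ with probability $1-\delta$, once each prefix occurs at least a constant times $t^4d^4|\Sigma|\,\epsilon^{-2}\sigma^{-10}\log(|\mathcal P|/\delta)$ times in the sample.*

### 2.2. Efficient Learners and Noisy Parity

A learner receives $\Sigma$, the basis, $t$, $\epsilon$, $\pi$ and $N$ independent words drawn from $p$. It outputs a circuit computing a function $\hat p:\Sigma^{\le t}\to\mathbb Q$, which need not be a distribution. It *succeeds* if
$$\|\hat p-p\|_t:=\sum_{u\in\Sigma^{\le t}}|\hat p(u)-p(u)|\le\epsilon .$$
It is *efficient* if its time is polynomial in its input length, $t$, $1/\epsilon$, $1/\pi$ and $1/\sigma$. This covers any polynomial-time method that returns a PFA or a multiplicity automaton. Without a time limit, a standard covering argument applies.

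**Proposition 2.** *Some learner succeeds with probability $2/3$ on every PFA with at most $d$ states from $O(d^2|\Sigma|\,\epsilon^{-2}\log(td|\Sigma|/\epsilon))$ words.*

*Proof.* Round the initial distribution, and the outgoing distribution of each state, to a grid with $\ell_1$ error $\epsilon/(10(t+2))$. By coupling, the law of the word truncated to $t+1$ symbols moves by at most $\epsilon/10$. There are $F=(td|\Sigma|/\epsilon)^{O(d^2|\Sigma|)}$ rounded automata. Among $F$ candidates, the minimum distance estimate has expected $\ell_1$ error at most three times the best error plus $O(\sqrt{\log F/N})$ (Devroye & Lugosi, 2001). Markov's inequality concludes. □

Our lower bound uses the hardness of Learning Parity with Noise (LPN). For a uniform secret $s\in\mathbb F_2^\ell$, an LPN sample is $(c,\langle c,s\rangle+\text{noise})$, where $c$ is uniform and the noise bit is 1 with probability $1/4$.

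**Assumption (LPN).** *For every constant $C$, circuits of size $2^{C\sqrt\ell}$ distinguish a list of LPN samples from a uniformly random list with advantage $o(1)$ as $\ell\to\infty$.*

Hardness at this level is also assumed in (Yu & Zhang, 2016). The best known attack takes time $2^{O(\ell/\log\ell)}$ (Blum et al., 2003).

### 2.3. Online Portfolio Selection

Our algorithm uses the following efficient form of the regret bound of (Cover, 1991).

**Theorem 3** (See (Jézéquel et al., 2022), Theorem 1.1). *Let $I$ be a finite set. A polynomial-time algorithm chooses a probability vector $a^i$ on $I$ before seeing each non-zero $z^i\in\mathbb R_+^I$, and guarantees, for every such sequence and every probability vector $a^*$,*
$$\sum_{i=1}^N\ln\frac{\langle a^*,z^i\rangle}{\langle a^i,z^i\rangle}\le O\big(|I|\log(N+|I|)\big).$$

## 3. Noisy Parities with Side Equations

This section isolates the information that frequent prefixes will give to the learner.

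**Definition.** *A key is a tuple $\kappa=(\kappa_1,\dots,\kappa_L)$ of maps $[M]\to\{\pm1\}$, one per layer. An equation of order $a\in\{0,\dots,L\}$ and bias $\beta$ is a pair $(e,y)$, where $e$ is uniform in $[M]^a$ and $y\in\{\pm1\}$ satisfies*
$$\mathbb E[y\mid e]=\beta\,\kappa(e),\qquad \kappa(e):=\prod_{j\le a}\kappa_j(e_j).$$
*It is full if $a=L$. A blank equation is a uniform element of $[M]^L\times\{\pm1\}$.*

With $O(M\beta^{-2}\log(ML))$ equations of each order, majority votes recover the key one layer after another. We show that slightly below this threshold, even a large polynomial number of additional full equations looks blank.

**Proposition 4.** *Assume LPN. Fix $\alpha\in(0,1)$, let $X\to\infty$, and suppose that*
$$L=\lceil\log^2X\rceil,\quad X^\alpha\le M\le X,\quad 0<\beta\le X^{-\alpha},\quad m\le X,\quad m\beta^2\le X^{-2\alpha}M .$$
*Draw a uniform key. Given the key, draw independently a list $\mathcal A$ of $m$ side equations of arbitrary prescribed orders and a list $\mathcal F$ of $\lceil X^3\rceil$ full equations. Let $\mathcal U$ be an independent list of as many blank equations. Then circuits of size $X^{O(1)}$ distinguish $(\mathcal A,\mathcal F)$ from $(\mathcal A,\mathcal U)$ with advantage $o(1)$.*

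The proof hides half of the key. It first moves the bias of the side equations onto those that involve at most one hidden value, or else many. Equations of the first kind can be generated directly. Those of the second kind can be generated from LPN samples.

*Proof.* Set $k=\lfloor(\alpha/8)\log X\rfloor$, $K=4k$ and $B=K2^K$. Then $2^K\le X^{\alpha/2}$ and $\beta B=o(1)$. We ignore the exponentially small errors of sampling with finite precision.

**Step 1: moving the bias.** Draw independent uniform marks $\chi_j(i)\in\{\pm1\}$ for $j\le L$ and $i\in[M]$. Call the index $(j,i)$ *hidden* if its mark is $-1$. The *pattern* of an equation is $x=(\chi_j(e_j))_{j\le a}$.

For $a<K$, define
$$g_a(x)=\begin{cases}(2-a)2^{a-1}&\text{if no coordinate of $x$ is $-1$,}\\ 2^{a-1}&\text{if exactly one coordinate is $-1$,}\\ 0&\text{otherwise.}\end{cases}$$
For $a\ge K$, define $g_a(x)=\prod_{i=1}^{2k}(1-x_{2i-1}x_{2i})$.

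In both cases $|g_a|\le B$. For uniform $x$, a direct computation gives $\mathbb E g_a=1$ and $\mathbb E[g_ax_j]=0$ for every $j$. Hence, by Parseval's identity and Cauchy-Schwarz,
$$g_a(x)-1=\sum_{I\subseteq[K],\,|I|\ge2}\hat g_a(I)\prod_{j\in I}x_j,\qquad\Big(\sum_I|\hat g_a(I)|\Big)^2\le2^KB^2.\tag{1}$$

In the *modified experiment*, each side equation has conditional mean $\beta g_a(x)\kappa(e)$, and $\mathcal F$ is unchanged. We claim that, for every fixed key, this changes the law of $\mathcal A$ by $o(1)$ in total variation when the marks are not revealed.

We use the second moment method (Ingster & Suslina, 2003). Let $\chi'$ be an independent copy of $\chi$, with patterns $x'$, and let $a_1,\dots,a_m$ be the orders. The second moment of the likelihood ratio, under the original law, is
$$\mathbb E_{\chi,\chi'}\prod_{i=1}^m\Big(1+\frac{\beta^2}{1-\beta^2}\,\mathbb E_e\big[(g_{a_i}(x)-1)(g_{a_i}(x')-1)\big]\Big).\tag{2}$$
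Consider the $3K$ averages over $[M]$ of $\chi_j$, $\chi_j'$ and $\chi_j\chi_j'$, for $j\le K$. Let $Z$ be the largest of their squares. Expand the inner expectation of (2) using (1). As the $e_j$ are independent, each term contains a product of at least two of these averages. So the inner expectation is at most $2^KB^2Z$.

The factors in (2) are non-negative. Thus (2) is at most $\mathbb E\exp(\xi MZ)$, where
$$\xi=2m\beta^22^KB^2/M\le X^{-\alpha/2+o(1)}.$$
An average $A$ of $M$ independent uniform signs satisfies $\mathbb E\exp(\xi MA^2)\le(1-2\xi)^{-1/2}$. Therefore (2) is at most $1+3K((1-2\xi)^{-1/2}-1)=1+o(1)$, which proves the claim.

Since $\mathcal F$ is independent of $\mathcal A$ given the key, it suffices to simulate the modified experiment.

**Step 2: freeing most hidden values.** Draw the marks and the patterns of all side equations. Call a side equation *heavy* if $a\ge K$ and $g_a(x)\ne0$, and *light* otherwise. Draw a uniform provisional key $r$, and use it to generate the light equations.

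The law of the label of a light equation depends on at most one hidden key value. Condition on the marks, the patterns, the indices of the light equations and the non-hidden key values. The hidden values, each together with the labels that depend on it, are then independent.

For a hidden index with value $v$, let $F(\pm1)$ be the likelihoods of its labels under the two possible values. Declare the index *free* with probability $\min\{1,F(-v)/F(v)\}$. This is the usual way to view a noisy channel as an erasure channel. The joint probability of the value, the labels and being free is $\frac12\min\{F(1),F(-1)\}$, which does not depend on the value.

Let $W$ consist of the marks, the patterns, the light equations, the free set and the key values outside the free set. We have shown that
$$\text{given }W,\text{ the free values of }r\text{ are independent uniform signs.}\tag{3}$$

The probability that a hidden index is not free is the total variation distance between the two laws of its labels. Each label has mean $\pm\mu$ with $|\mu|\le\beta B\le1/2$, and so contributes at most $3\mu^2$ to their relative entropy. With $n$ labels, Pinsker's inequality bounds the distance by $2\beta B\sqrt n$. Since $\mathbb En\le m/M$, the probability is at most
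$$2\beta B\sqrt{m/M}\le X^{-\alpha/2+o(1)}.$$

Let $\nu=\lfloor\frac12\log M\rfloor$. In each layer, remove the first few free indices, fewer than $2^\nu$, so that the number left is divisible by $2^\nu$. Add the removed values to $W$, which preserves (3).

By Chernoff's and Markov's inequalities, with probability $1-o(1)$ every layer has at least $M/3$ hidden indices, of which a fraction at most $6X^{-\alpha/3}$ is not free. The simulation aborts otherwise.

**Step 3: embedding LPN.** We use a Vandermonde encoding, in the spirit of the reductions from dense to sparse equations in (Jain et al., 2024; Bangachev et al., 2024). Let $\ell=k\nu$. Identify $\mathbb F_{2^\nu}$ with $\mathbb F_2^\nu$, and view the unknown LPN secret $s\in\mathbb F_2^\ell$ as a polynomial of degree less than $k$ over $\mathbb F_{2^\nu}$. Fix distinct field elements $\eta_1,\dots,\eta_L$.

In layer $j$, choose a map $\phi_j$ from the free indices onto $\mathbb F_2^\nu$ with fibers of equal size, depending only on the free set. Define
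$$\kappa_j(i)=r_j(i)\,(-1)^{\langle\phi_j(i),\,s(\eta_j)\rangle}$$
on free indices, and $\kappa_j(i)=r_j(i)$ elsewhere. By (3), for every $s$ the pair $(W,\kappa)$ has the same law as $(W,r)$. It remains to generate the heavy equations and $\mathcal F$ for the key $\kappa$.

For each of these equations, draw its indices, conditionally on its pattern if it is heavy. Let $J$ be the set of layers in which the index is free, and abort if $|J|<k$. This is unlikely:

- In an equation of $\mathcal F$, each of the $L$ indices is independently free with probability at least $1/4$. The probability of aborting is $e^{-\Omega(L)}$.
- A heavy equation has $2k$ hidden indices in its first $K$ layers. The probability of aborting is at most $2^{2k}(6X^{-\alpha/3})^k$.

Both bounds are $X^{-\Omega(\log X)}$, so the total probability of aborting is $o(1)$.

Now take a fresh LPN sample $(c,z)$. By linear algebra, choose $(f_j)_{j\in J}$ uniformly among the solutions of
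$$\sum_{j\in J}\langle f_j,s'(\eta_j)\rangle=\langle c,s'\rangle\quad\text{for all }s'\in\mathbb F_2^\ell .$$
Evaluation at $|J|\ge k$ points is injective, so its transpose is surjective. Solutions therefore exist, and $(f_j)$ is uniform because $c$ is.

For $j\in J$, redraw $e_j$ uniformly in $\phi_j^{-1}(f_j)$. This preserves the law of $e$, and now $\kappa(e)=r(e)(-1)^{\langle c,s\rangle}$. Hence $(-1)^zr(e)$ has conditional mean $\kappa(e)/2$. Multiply it by an independent sign of mean $2\beta$ for an equation of $\mathcal F$, or of mean $2\beta g_a(x)$ for a heavy one. The result is a label with the required law.

**Step 4: conclusion.** On LPN samples, the output of the simulation is within $o(1)$ of $(\mathcal A,\mathcal F)$ in total variation. On uniform samples, the labels of Step 3 are independent uniform signs. The output is then within $o(1)$ of $(\mathcal A',\mathcal U)$, for some list $\mathcal A'$ independent of $\mathcal U$.

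The simulation has size $X^{O(1)}$. This is $2^{O(\sqrt\ell)}$, because $\ell=\Theta(\log^2X)$. So $(\mathcal A,\mathcal F)$ and $(\mathcal A',\mathcal U)$ are indistinguishable. In particular $\mathcal A$ and $\mathcal A'$ are indistinguishable, and hence so are $(\mathcal A',\mathcal U)$ and $(\mathcal A,\mathcal U)$. □

## 4. Hardness of Learning PRFA

Throughout this section, $\gamma\in(0,1)$ is fixed, $c\le1/6$ is a small absolute constant, and $X=td|\Sigma|/(\pi\epsilon^2)$ is large. We assume
$$|\Sigma|\ge5,\qquad\epsilon\le c,\qquad\pi\le\frac c{d\log d},\qquad\min(t,d)\ge X^\gamma.\tag{4}$$

### 4.1. The Automaton

Let $0,1,\#,@,\dagger$ be five symbols of $\Sigma$, and let $\Gamma=\Sigma\setminus\{\dagger\}$. Set $L=\lceil\log^2X\rceil$ and $h=\lfloor\log d\rfloor-3$. Let $\omega$ be the largest integer with $8L2^\omega\le2^h$. We identify $[M]$ with $\{0,1\}^\omega\times\Gamma\times\{0,1\}^\omega$. Finally, set
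$$\Lambda=L(2\omega+1)+2,\quad R=\Big\lfloor\frac{t-1}{2\Lambda}\Big\rfloor,\quad\beta=\frac{C_0\epsilon}{\sqrt R},\quad\theta=\pi dh,\quad\zeta=\frac1{tX},$$
where the absolute constant $C_0$ is chosen in Proposition 6. Note that $\theta\le1/6$ and
$$M=d^2|\Sigma|X^{-o(1)},\qquad\beta^2=X^{o(1)}\epsilon^2/t.\tag{5}$$

Given a key $\kappa$, the automaton has three kinds of states.

**Core states** emit full equations repeatedly. They store a sign $b\in\{\pm1\}$. For $1\le j\le L$ and binary strings $x,z$ of length at most $\omega$, the moves are as follows.

- State $(j,x,b)$ with $|x|<\omega$ emits a uniform bit and appends it to $x$.
- State $(j,x,b)$ with $|x|=\omega$ chooses $o\in\Gamma$ and $z\in\{0,1\}^\omega$ uniformly. It emits $o$ and moves to $[j,z,b\,\kappa_j(x,o,z)]$.
- State $[j,z,b]$ with $z\neq\varepsilon$ emits the first bit of $z$ and deletes it. Here $[j,\varepsilon,b]$ stands for $(j-1,\varepsilon,b)$.
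- State $(0,\varepsilon,b)$ emits a bit encoding a sign of mean $\beta b$, and moves to a state called the *hub*.
- With probability $1/R$, the hub emits $@$ and moves to the state $E_\varepsilon$ below. Otherwise it emits $0$ and moves to the *start* $(L,\varepsilon,+1)$.

A *pass* runs from the start through the hub. It emits $\Lambda$ symbols and encodes one full equation. There are at most $8L2^\omega\le2^h$ core states, so each core state $q$ can be given its own name $v(q)\in\{0,1\}^h$.

**Echo states** $E_v$, for $v\in\{0,1\}^{\le h}$, emit the first bit of $v$ and delete it. The state $E_\varepsilon$ stops, and no other state does.

**Tree states** $T_v$, for $v\in\{0,1\}^{\le h}$, supply the prefixes. The initial state is $T_\varepsilon$. Emitting a bit appends it to $v$, and emitting $\#$ leads to $E_v$.

- The root emits each of $0,1,\#$ with probability $\theta$. Otherwise it emits $@$ and moves to the start.
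- A state with $0<|v|<h$ emits $\#$ with probability $1/h$, and otherwise a uniform bit.
- A leaf emits $\#$ or $@$ with equal probability. The symbol $@$ leads to the core state named $v$, or to the hub if there is none.

Finally, with probability $\zeta$, each core state $q$ skips its usual move, emits $\dagger$ and goes to $E_{v(q)}$. Let $p$ be the resulting distribution.

**Proposition 5.** *This automaton is a minimal PRFA with at most $d$ states. It has a complete, residual, $\pi$-frequent basis that does not depend on $\kappa$, with one prefix and one suffix per state, and with $\sigma=\zeta$.*

*Proof.* There are at most $5\cdot2^h\le d$ states. Assign to them the following words.

| State | Prefix | Suffix |
|---|---|---|
| $T_v$ | $v$ | $\#v$ |
| $E_v$ | $v\#$ | $v$ |
| core state $q$ | $v(q)@$ | $\dagger v(q)$ |

Each prefix leads only to its own state, so the automaton is a PRFA. Every $p_w$ is a mixture of the $p_q$, so the basis is residual.

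Each tree state is reached with probability at least $\theta\,((1-1/h)/2)^{h-1}\ge\theta/d$. Hence each prefix has probability at least $\theta/(dh)=\pi$.

An echo state $E_v$ generates only $v$. A word generated from $T_v$ contains $\#$ or $@$, does not begin with $\dagger$, and equals $\#v$ if it begins with $\#$. A word generated from a core state $q$ contains $@$ or $\dagger$, and equals $\dagger v(q)$ if it begins with $\dagger$. So the matrix of states against suffixes is diagonal, and its smallest diagonal entry is $\zeta$.

Thus the rank of the Hankel block is the number of states. Since the Hankel rank is at most the size of any PFA realizing $p$, the basis is complete and the automaton is minimal. □

Let $p^\circ$ be the distribution obtained by setting $\zeta=0$. The core emits at most $R\Lambda\le t$ symbols on average. So $p$ and $p^\circ$ are within $\zeta t=1/X$ in total variation.

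Let $p^{\rm null}$ be obtained by setting $\zeta=\beta=0$. It does not depend on the key. Let $\Omega$ be the set of words of length at most $t$ that begin with $@$.

**Proposition 6.** *For suitable $C_0$ and $c$, we have $\sum_{u\in\Omega}(p^\circ(u)-p^{\rm null}(u))_+\ge4\epsilon$.*

*Proof.* A word begins with $@$ with probability at least $1/2$. Its number $G$ of passes is then geometric with mean $R$. With probability at least $e^{-1}-e^{-2}>1/5$ we have $R\le G\le2R$, in which case the word lies in $\Omega$.

The word determines $G$ and all the indices, and these have the same law under both distributions. Given them, the $G$ signs $y\kappa(e)$ are independent, with mean $\beta$ under $p^\circ$ and mean $0$ under $p^{\rm null}$. For $G\ge R$ and $\beta\sqrt R\le1$, the standard estimate for a biased coin puts these two laws at total variation distance at least $c_1\beta\sqrt R$, with $c_1>0$ absolute.

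So the sum is at least $c_1C_0\epsilon/10$. Take $C_0=40/c_1$ and $c\le1/C_0$. □

### 4.2. The Lower Bound

**Theorem 7.** *Assume LPN. Fix $\gamma\in(0,1)$ and an efficient learner. For all parameters satisfying (4) with $X$ large enough, and every $N\le X^{1-\gamma}$, there is a target on which the learner, given $N$ words, succeeds with probability less than $1/2$. The target is a minimal PRFA with at most $d$ states. It is given with a complete, residual, $\pi$-frequent basis having one prefix and one suffix per state, and $\sigma=1/(tX)$.*

*Proof.* Suppose that, for arbitrarily large $X$, the learner succeeds with probability at least $1/2$ for every key. We build a distinguisher that contradicts Proposition 4.

*Simulating the sample.* Since $N/X=o(1)$, we may feed the learner with words from $p^\circ$. Group the core states into classes: the states $(j,x,b)$ by $j$ and $|x|$, the states $[j,z,b]$ by $j$ and $|z|$, and the hub alone.

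For each word, first draw whether it enters the core from the root, from a leaf, or not at all. If it enters, draw also the class of its entry state and the number of its later passes. None of this depends on the key, and neither do the words that avoid the core. All leaves are equally likely, so a state entered from a leaf is uniform in its class.

If that state is $(j,x,b)$, the indices $e_j,\dots,e_1$ are independent and uniform, with $x$ the beginning of $e_j$. The emitted sign, multiplied by $b$, has mean $\beta\kappa(e)$. So the word up to the hub can be written from one equation of order $j$ and a fresh uniform $b$. If the state is $[j,z,b]$, it can be written from one equation of order $j-1$ and fresh uniform $z,b$. We take these equations from $\mathcal A$. Every other pass uses one equation from the second list, which is either $\mathcal F$ or $\mathcal U$.

A word reaches a leaf with probability at most $2\theta$. With probability $1-o(1)$, the number of side equations is therefore $m\le\theta N\log X$. By (5),
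$$\frac{m\beta^2}M\le\frac{\pi dN\epsilon^2}{td^2|\Sigma|}X^{o(1)}=\frac NX\,X^{o(1)}\le X^{-\gamma+o(1)}.$$
Also $m\le N\le X$, $\beta\le X^{-\gamma/2+o(1)}$ and $X^{2\gamma-o(1)}\le M\le X$. So, once the orders are drawn, Proposition 4 applies with $\alpha=\gamma/3$.

*Testing the hypothesis.* Run the learner to obtain $\hat p$, and let
$$A=\{u\in\Omega:\hat p(u)>p^{\rm null}(u)\}.$$
From unused equations of the second list, build $\lceil X\rceil$ words beginning with $@$. Build as many from fresh blank equations. Accept if the frequency of $A$ in the first group exceeds that in the second by more than $\epsilon$.

We use $O(Xt)$ equations on average, so $X^3$ suffice with probability $1-o(1)$. We reject if they do not, or if the learner exceeds its time bound. The distinguisher then has size $X^{O(1)}$. Since $X\epsilon^2\to\infty$, both frequencies are within $\epsilon/4$ of their means with probability $1-o(1)$.

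If the second list is blank, the two means are equal, and the distinguisher accepts with probability $o(1)$.

Suppose instead that the list is $\mathcal F$ and the learner succeeds. Then $\|\hat p-p^\circ\|_t\le2\epsilon$. For each $u\in\Omega$,
$$(p^\circ(u)-p^{\rm null}(u))\,\mathbf 1_A(u)\ge(p^\circ(u)-p^{\rm null}(u))_+-|\hat p(u)-p^\circ(u)|.$$
Summing and using Proposition 6 gives $p^\circ(A)-p^{\rm null}(A)\ge2\epsilon$. Conditioning on the first symbol being $@$ only enlarges this gap. So on $(\mathcal A,\mathcal F)$ the distinguisher accepts with probability at least $1/2-o(1)$, a contradiction. □

## 5. Learning PRFA at the Optimal Rate

We now match Theorem 7. Completeness makes restriction to $\mathcal S$ injective on the row space of the Hankel matrix. For a complete residual basis, every $p_w$ is therefore a non-negative combination of the $p_v$, $v\in\mathcal P$, on all of $\Sigma^\star$.

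Let $I=\{\bot\}\cup(\Sigma\times\mathcal P)$. Take a probability vector $a$ on $I$ and a family $F=(f_v)_{v\in\mathcal P}$ of distributions. Let $a\circ F$ be the distribution that stops with probability $a_\bot$, and with probability $a_{o,v}$ emits $o$ and continues according to $f_v$. By the previous paragraph, there are probability vectors $a_u^*$ such that
$$p_u=a_u^*\circ(p_v)_{v\in\mathcal P}\qquad(u\in\mathcal P).\tag{6}$$

Pad every word with infinitely many symbols $\bot$, and let $f[y]$ be the probability under $f$ that the padded word begins with $y$. For non-empty $y$ we have $(a\circ F)[y]=\langle a,z(F,y)\rangle$, where
$$z_\bot=\mathbf 1[y_1=\bot],\qquad z_{o,v}=\mathbf 1[y_1=o]\;f_v[y_2y_3\cdots].$$

The algorithm builds its model backwards, as in (Bagnell et al., 2003), and keeps one online learner per state, as in (Even-Dar et al., 2009). Relative entropy prevents errors from multiplying across levels. It plays a similar role in (Liu & Moitra, 2024), where the learner has conditional queries.

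Each online learner is the algorithm of Theorem 3, with its output mixed with the uniform vector at weight $1/(2N)$ and rounded to $O(\log(N|I|))$ bits. This adds $O(1)$ to the regret and keeps all the divergences below finite. Let $\rho=O(|I|\log(N+|I|))$ bound the regret over at most $N$ rounds.

Let $\lambda=(t+1)/(t+2)$, and let $J$ have the law $\Pr(J=j)=(1-\lambda)\lambda^j$ for $j\ge0$.

> **Algorithm 1**
>
> **Input:** $\Sigma$, $\mathcal P$, $t$ and words $w_1,\dots,w_N$. **Output:** a PFA.
>
> Start one online learner for each $u\in\mathcal P$. Let every $f_u^0$ draw symbols uniformly from $\Sigma\cup\{\bot\}$ until $\bot$ appears. Write $F^h=(f^h_u)_{u\in\mathcal P}$.
>
> **For** $i=1,\dots,N$:
>
> 1. Let $a_u^i$ be the current vector of learner $u$.
> 2. For $h=(i-1)(t+1)+1,\dots,i(t+1)$ and all $u$, set $f_u^h=a_u^i\circ F^{h-1}$.
> 3. Draw one of these $t+1$ levels $h$ uniformly, and draw $J$.
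> 4. For each $u\in\mathcal P$ that is a prefix of $w_i$, let $y$ be the $J+1$ symbols that follow $u$ in the padded word, and give $z(F^{h-1},y)$ to learner $u$.
>
> **Return** the uniform mixture $\hat p$ of the $f_\varepsilon^h$, for $1\le h\le N(t+1)$.

The output has one state per pair $(h,u)$ and one state for level 0. The vectors $z$ are computed by the forward algorithm, so the running time is polynomial. Neither $\mathcal S$ nor $\sigma$ is used.

**Theorem 8.** *Let $p$ have a complete, residual, $\pi$-frequent basis. Algorithm 1 returns a PFA such that*
$$\mathbb E\,\|\hat p-p\|_t^2=O\Big(\frac{t\,|\mathcal P|\,|\Sigma|\,\log(N+|\mathcal P||\Sigma|)}{N\pi}\Big).$$
*In particular, if $|\mathcal P|\le d$, it succeeds with probability $2/3$ from $O(X\log X)$ words.*

*Proof.* Let $\mathrm{KL}_j$ be the relative entropy between the laws of the first $j$ padded symbols, and set $D(f\|g)=\mathbb E_J\mathrm{KL}_J(f\|g)$. As $\mathrm{KL}_0=0$, we also have $D=\lambda\,\mathbb E_J\mathrm{KL}_{J+1}$. Since $\mathbb EJ=t+1$,
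$$D(p_u\|f_u^0)\le D_0:=(t+1)\ln(|\Sigma|+1).$$

For a level $h$ built in round $i$, define
$$\Delta_u^h=\mathbb E_y\ln\frac{(a_u^*\circ F^{h-1})[y]}{(a_u^i\circ F^{h-1})[y]},$$
where $y$ consists of the first $J+1$ symbols of a padded word drawn from $p_u$. By (6) and the joint convexity of relative entropy,
$$\begin{aligned}D(p_u\|f_u^h)&=\lambda\big(\mathbb E_J\mathrm{KL}_{J+1}(p_u\|a_u^*\circ F^{h-1})+\Delta_u^h\big)\\&\le\lambda\Big(\sum_{o,v}(a_u^*)_{o,v}\,D(p_v\|f_v^{h-1})+\Delta_u^h\Big).\end{aligned}\tag{7}$$

The levels of round $i$ are fixed before $w_i$ is read. Given the past, learner $u$ is updated with probability $\bar p(u)$, and the rest of the word then has law $p_u$. So the expected regret against $a_u^*$ added in this round is $\bar p(u)$ times the average of $\Delta_u^h$ over the levels of the round. The total regret is at most $\rho$, and hence
$$\sum_h\mathbb E\Delta_u^h\le(t+1)\rho/\pi.\tag{8}$$

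Let $\Phi=\max_u\sum_{h=1}^{N(t+1)}\mathbb E D(p_u\|f_u^h)$. Summing (7) over $h$ and using (8) gives
$$\Phi\le\lambda\big(\Phi+D_0+(t+1)\rho/\pi\big).$$
As $\lambda/(1-\lambda)=t+1$, we obtain $\Phi\le(t+1)^2(\ln(|\Sigma|+1)+\rho/\pi)$. By convexity,
$$\mathbb E D(p\|\hat p)\le\frac{\Phi}{N(t+1)}\le\frac{t+1}N\Big(\ln(|\Sigma|+1)+\frac\rho\pi\Big).$$

Finally, $\mathrm{KL}_j$ is non-decreasing in $j$, and $\Pr(J\ge t+1)=\lambda^{t+1}\ge1/e$. Pinsker's inequality gives $\|\hat p-p\|_t^2\le2\,\mathrm{KL}_{t+1}(p\|\hat p)\le2e\,D(p\|\hat p)$. The last claim follows from Markov's inequality. □

## 6. Discussion

We now compare these results with Theorem 1, which counts the occurrences $n$ of the rarest prefix. Once $N\pi$ is large compared with $\log d$, Chernoff's inequality gives $n\ge N\pi/2$ with high probability. Theorem 7 therefore constrains guarantees stated in terms of $n$.

First, consider guarantees that do not involve $\sigma$. For bases of $d$ prefixes, the factor $t^4d^4|\Sigma|/(\epsilon^2\sigma^{10})$ can be lowered to $td|\Sigma|/\epsilon^2$, up to logarithms. Under LPN, none of these four exponents can be lowered further. The lower bound holds for the product, so it also excludes bounds such as $(t+d|\Sigma|)/\epsilon^2$, in which the horizon and the model size are paid for separately.

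Second, the obstacle is computational. For $\pi=c/(d\log d)$, Proposition 2 learns the same targets from essentially $t$ times fewer words. Under LPN, no polynomial-time refinement of a moment estimate closes this gap in the worst case. This includes polynomially many iterations of Baum-Welch.

Third, a guarantee may trade $t$ against $\sigma$, but only to a limited extent. Take $d$, $|\Sigma|$, $1/\pi$ and $1/\epsilon$ to be arbitrarily small powers of $t$. Then $1/\sigma=tX$ exceeds $t^2$ by an arbitrarily small power. So, under LPN, an efficient guarantee of the form $t^a\sigma^{-b}\,\mathrm{poly}(d,|\Sigma|,1/\pi,1/\epsilon)$ must have $a+2b\ge1$. In particular, $t$ and $\sigma$ cannot both be removed.

Theorem 8 does not improve on CH-PRFA in every respect. Its output has more than $d$ states, and its sample bound is linear in $|\mathcal P|$, whereas Theorem 1 is logarithmic in $|\mathcal P|$. Also, Theorem 7 does not settle the case where $\sigma$ is bounded below independently of $t$.

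## 7. Conclusions

Under the LPN assumption and in the range (4), we have shown that the worst-case sample complexity of efficiently learning a PRFA from $d$ frequent prefixes is $(td|\Sigma|/(\pi\epsilon^2))^{1\pm o(1)}$. The lower bound comes from noisy parities that stay pseudorandom until their short equations nearly suffice to recover the key. The upper bound comes from one online mixture learner per prefix. It remains open whether the same rate can be reached with an output of $d$ states, or with only a logarithmic dependence on superfluous prefixes.

## References

Abe, N. and Warmuth, M. K. On the computational complexity of approximating distributions by probabilistic automata. In *COLT*, 1990.

Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J. Policy search by dynamic programming. In *NIPS*, 2003.

Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

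Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

Cover, T. M. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 1999.

Denis, F. and Esposito, Y. On rational stochastic languages. *Fundamenta Informaticae*, 86, 2008.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Even-Dar, E., Kakade, S., and Mansour, Y. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

Glaude, H. and Pietquin, O. PAC learning of probabilistic automaton based on the method of moments. In *ICML*, 2016.

Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Jain, A., Lin, H., and Saha, S. A systematic study of sparse LWE. In *CRYPTO*, 2024.

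Jézéquel, R., Ostrovskii, D. M., and Gaillard, P. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L. On the learnability of discrete distributions. In *STOC*, 1994.

Liu, A. and Moitra, A. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. In *STOC*, 2005.

Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. J. Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

Yu, Y. and Zhang, J. Cryptography with auxiliary input and trapdoor from constant-noise LPN. In *CRYPTO*, 2016.
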